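# WHAT THE WEAVE DISTANCE MEASURES: FROM CUT DISTANCE TO EDIT DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SEED framework compares graphs through their distributions of WEAVEs, random walks in which each node is named by its earliest visit time. Its theory says when the Wasserstein distance between two such distributions is zero. We determine what this distance measures when it is not zero, for dense expanders and with SEED's reconstruction error as the transport cost. On $n$ nodes, WEAVEs of length $bn$ resolve $b$ bits per node: up to constant factors and a small additive error, their distance is the edit distance between the best $2^b$-block approximations of the two graphs. This holds outside a bounded number of scales, and a polynomial equivalence with labelling problems holds at every scale. The WEAVE distance therefore behaves like cut distance at linear length and like edit distance from length of order $n\log n$. For two independent random graphs of density $\theta$, the change is sharp and occurs at length $n\log n/\log(1/\theta)$.

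## 1 INTRODUCTION

A graph representation is useful for retrieval or clustering only if distances between representations say something about the graphs. SEED (Anonymous) avoids computing edit distance by sampling WEAVEs, encoding them, and comparing the resulting distributions. Its guarantee is that two connected graphs with at most $m$ edges have WEAVE distributions at Wasserstein distance zero, for length at least $2m-1$, exactly when they are isomorphic.

This guarantee does not say whether a small distance means similar graphs. The difference matters, because an encoder that tolerates small reconstruction errors cannot separate distributions that are close. We ask two questions.

Q1: Which graph distance does the WEAVE distance approximate? For dense expanders on $n$ nodes, the answer depends on the walk length $k$. It is the edit distance after each graph is replaced by its least-squares approximation with $2^{k/n}$ classes of nodes (Theorems 1 and 2).

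Q2: How long must WEAVEs be to stand in for edit distance itself? Length $O(\varepsilon^{-1}n\log n)$ gives a constant-factor approximation of a normalized edit distance $\varepsilon$ (Theorem 3). For fixed $\varepsilon$, such a walk sees a vanishing fraction of the edges. The order $n\log n$ is necessary, and we find the exact constant for random graphs (Theorem 4).

The main step is a regularity lemma for WEAVEs. Structure that cannot be exposed by giving each node $O(k/n)$ further bits can be averaged away while changing only a small fraction of the WEAVE.

## 2 RELATED WORK

**Walk representations.** A WEAVE carries the same information as an anonymous walk (Micali & Zhu, 2016; Ivanov & Burnaev, 2018), but has a different geometry. Changing one step of an anonymous walk can renumber all later nodes, whereas it changes the earliest visit times of at most two nodes. The closest result to ours is by Chen et al. (2024). For a richer walk record, they obtain a metric on graphs at length $4n^3$ and bound Lipschitz encoders by a Wasserstein distance between walk distributions. Their theorem does not compare that distance with edit or cut distance. Other graph distances built from couplings of walks appear in Yi et al. (2021) and Chen et al. (2022).

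**Block approximations.** Energy increments for the cut norm come from Frieze & Kannan (1999), and choosing a scale where energy barely grows comes from Alon et al. (2000). Borgs et al. (2012) characterize cut convergence by labelling problems with a fixed number of labels. The price $n\log t$ of learning $t$ classes is familiar from graphon estimation (Gao et al., 2015; Klopp et al., 2017), and our lower bounds use the same union bound.

**Couplings and thresholds.** Bollobás & Riordan (2011) study edit distance between sparse random graphs. We convert relative entropy into a Hamming coupling by the method of Marton (1996). Second moments over relabellings and sharp thresholds for planted subgraphs appear in Wu et al. (2023) and Mossel et al. (2023).

In contrast to injectivity theorems and worst-case estimation rates, our results bound the WEAVE distance from both sides for each pair of dense expanders.

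## 3 THE RESOLUTION OF A WEAVE

### 3.1 OVERVIEW

The argument has three components. All proofs are in the appendices.

- **Alignment.** Two close WEAVEs give a bijection between nodes. This yields lower bounds.
- **Coupling.** Walks with close transition laws can be given mostly equal earliest visit times. This yields upper bounds.
- **Regularity.** After a random relabelling within suitable classes, the transition law is close to that of a block model.

### 3.2 SETTING

Let $V=\{1,\dots,n\}$. Densities, inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to uniform probability measures. A kernel $K:V^2\to\mathbb R$ acts by $Kf(u)=\frac1n\sum_vK(u,v)f(v)$. We write $K^{(j)}$ for its operator powers and $K^\sigma(u,v)=K(\sigma u,\sigma v)$ for its relabellings. Other products are entrywise. The cut norm is $\|K\|_\square=\max_{|f|,|g|\le1}\langle f,Kg\rangle$.

A graph with $m$ edges and adjacency matrix $A_G$ is identified with the kernel $G=n^2A_G/2m$. Put $D_G=G\mathbf 1$ and $p_G(u,v)=G(u,v)/D_G(u)$. The walk on $G$ starts uniformly and has transition density $p_G$. Nodes have no attributes.

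**Dense expanders.** Fix $0<\delta\le1/2$. A *$\delta$-expander* is a symmetric kernel of mean 1 with $0\le G\le1/\delta$ and $D_G\ge\delta$, such that all but one of the eigenvalues of $p_G$ have modulus at most $1-\delta$. Any graph with this spectral gap and minimum degree at least $\delta n$ qualifies. Unless stated otherwise, $G,H$ are $\delta$-expanders on $V$, and constants $c,C>0$ depend only on $\delta$.

**Edit distance.** Let $\operatorname{ed}(G,H)=\min_\sigma\frac12\|G-H^\sigma\|_1$. For graphs with $m\le m'$ edges, this is one minus the largest number of common edges divided by $m'$. It is within a factor 2 of the number of edge edits divided by $m'$.

**WEAVE distance.** For $x=(x_0,\dots,x_k)$, let $T(x)_j=\min\{i:x_i=x_j\}$. The WEAVE of $x$ is the matrix of one-hot encodings of these times. Put
$$\rho(x,y)=\tfrac1k\,\#\{j:T(x)_j\ne T(y)_j\}.$$
This is SEED's squared reconstruction error between the two matrices, divided by $2k$. For random sequences $Y,Z$, let $W_k(Y,Z)$ be the minimum of $\mathbb E\rho(Y,Z)$ over couplings. It is the Wasserstein distance between their WEAVE distributions. We write $W_k(G,H)$ for the two walks.

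SEED leaves the ground cost unspecified. Our choice controls all Lipschitz encoders: if $\|f(x)-f(y)\|\le L\sqrt{\rho(x,y)}$, the mean embeddings of $G$ and $H$ differ by at most $L\sqrt{W_k(G,H)}$.

**Blocks.** For a partition $P$ of $V$, let $K_P$ be the average of $K$ over each block, meaning each product of two classes. Write $B[x]=\frac1k\sum_{j<k}B(x_j,x_{j+1})$.

**Lemma 1.** *(a) $G_P$ is a $\delta$-expander.*

*(b) $p_G\le\delta^{-2}$ and $|p_G^{(j)}(u,v)-D_G(v)|\le C(1-\delta)^j$ for $j\ge1$. Hence $p_G^{(r)}\ge\delta/2$ for some $r=r(\delta)$.*

*(c) Let $x$ be the walk on $G$. For any $N$ kernels $B$ with values in $[0,1]$,*
$$\mathbb E\max_B|B[x]-\langle G,B\rangle|\le C\sqrt{\log(2N)/k}.$$

### 3.3 ALIGNMENT AND COUPLING

**Lemma 2.** *For any $x,y\in V^{k+1}$ there is a permutation $\sigma$ with $|B^\sigma[x]-B[y]|\le2\rho(x,y)$ for all $B:V^2\to[0,1]$. Consequently $\varphi_B(x)=\max_\sigma B^\sigma[x]$ satisfies $|\varphi_B(x)-\varphi_B(y)|\le2\rho(x,y)$.*

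Call a random sequence $Y$ *spread* if, given any past $Y_0,\dots,Y_j$, the node $Y_{j+1}$ has density at most $\delta^{-2}$ and $Y_{j+r}$ has density at least $c_0=2^{-r-1}\delta$. Walks on $\delta$-expanders are spread, and so are their independent random relabellings.

**Lemma 3.** *(a) Let $Y$ be spread, and let $Z$ be a spread Markov chain with transition density $q$. Suppose $k\ge n$, $0<\varepsilon\le1$, and*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Y_{j+1}\mid Y_0,\dots,Y_j),\,q(Y_j,\cdot)\big)\le\varepsilon\qquad(j<k+r).$$
*Then $W_k(Y,Z)\le C(\varepsilon\log(2/\varepsilon)+1/n)$.*

*(b) For every $k\ge1$, $W_k(G,H)\le C\operatorname{ed}(G,H)$.*

### 3.4 REGULARITY

For real $b\ge0$, let $e_G(b)$ be the maximum of $\|G_P\|_2^2$ over partitions with at most $2^b$ classes. This energy is nondecreasing and at most $1/\delta$. Write $G^{[b]}=G_P$ for any maximizer. It is a least-squares block approximation of $G$.

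Let $\|R\|_{P,b}$ be the maximum of $\|R_Q\|_1$ over refinements $Q$ that split each class of $P$ into at most $2^b$ parts. It bounds $|\langle B,R\rangle|$ whenever $|B|\le1$ is constant on the blocks of such a $Q$. If $P$ has at most $2^a$ classes, Pythagoras gives
$$\|G-G_P\|_{P,b}^2\le e_G(a+b)-\|G_P\|_2^2.\tag{1}$$

**Lemma 4.** *Let $0<\eta\le1/2$, $n\ge\eta^{-6}$ and $k=bn\ge n$. If $\|G-G_P\|_{P,\eta^{-7}b}\le\eta^6$, then $W_k(G,G_P)\le C\eta^{2/5}$.*

### 3.5 MAIN RESULTS

Call $b$ *$\eta$-stable* for $G$ if $e_G(\eta^{-8}b)-e_G(\eta b)\le\eta^{12}$. This says that little new structure appears near $b$ bits per node.

**Theorem 1.** *Let $0<\eta\le1/2$, $n\ge\eta^{-6}$ and $k=bn\ge n$. If $b$ is $\eta$-stable for $G$ and $H$, then*
$$\tfrac12\operatorname{ed}(G^{[b]},H^{[b]})-C\eta^{2/5}\ \le\ W_k(G,H)\ \le\ C\operatorname{ed}(G^{[b]},H^{[b]})+C\eta^{2/5}.$$
*For each $G$, at most $C\eta^{-12}\log(1/\eta)$ of the values $b=1,2,4,\dots$ are not $\eta$-stable.*

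The bound on exceptions is independent of $n$, but is informative only for very large $n$. The next theorem has no exceptions.

An *$a$-bit template* is a kernel $B:V^2\to[0,1]$ that is constant on the blocks of a partition with at most $2^a$ classes. Its value is $\operatorname{val}_B(G)=\max_\sigma\langle G,B^\sigma\rangle$. Maximum bisection is a one-bit example. Let $d_a(G,H)$ be the supremum of $|\operatorname{val}_B(G)-\operatorname{val}_B(H)|$ over these templates.

**Theorem 2.** *For all $a\ge1$ and $k=bn\ge n$,*
$$\tfrac12d_a(G,H)-C\sqrt{a/b}\ \le\ W_k(G,H)\ \le\ C\big(d_a(G,H)+b/a+1/n\big)^{1/50}.$$

The lower bound is useful when $a$ is a small multiple of $b$, and the upper bound when it is a large multiple. At any fixed accuracy, the resolution is therefore $\Theta(k/n)$ bits. The two ends of the range give familiar distances.

**Corollary 1.** *For sequences of $\delta$-expanders with $n\to\infty$, we have $W_{bn}(G_n,H_n)\to0$ for every fixed integer $b\ge1$ if and only if $\min_\sigma\|G_n-H_n^\sigma\|_\square\to0$.*

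**Theorem 3.** *Let $G,H$ be graphs that are $\delta$-expanders, with $\varepsilon=\operatorname{ed}(G,H)>0$. If $k\ge C\varepsilon^{-1}n\log n$, then*
$$\varepsilon/8\le W_k(G,H)\le C\varepsilon.$$
*The lower bound holds for any connected non-bipartite $n$-node graphs with mixing times at most $\tau$, once $k\ge C'\tau\varepsilon^{-1}n\log n$ for an absolute constant $C'$.*

## 4 EXAMPLES

### 4.1 RANDOM GRAPHS

**Theorem 4.** *Fix $0<\theta<1$ and let $G,H$ be independent copies of $G(n,\theta)$. Put $k_*=n\log n/\log(1/\theta)$, and suppose $k/k_*\to\gamma\in(0,\infty)$. If $\gamma<1$, then $W_k(G,H)\to0$ in probability. If $\gamma>1$, then $W_k(G,H)\ge c(\theta,\gamma)>0$ with high probability.*

Below the threshold, no encoder with bounded Lipschitz constant keeps the two mean embeddings apart, even if it is chosen after seeing both graphs.

### 4.2 INTERMEDIATE LENGTHS

Every scale between $n$ and $n\log n$ occurs. Let $s\equiv1\pmod4$ be a prime dividing $n$, with $s\to\infty$. Let $G$ be the Paley graph on $s$ nodes with each node replaced by $n/s$ copies, and let $H=K_n$.

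Here $\|G-H\|_{\rm op}=O(s^{-1/2})$, and Cauchy–Schwarz over the classes gives $d_a\le2^a\|G-H\|_{\rm op}$. So $d_a\to0$ for $a=\frac14\log_2s$. The template $A_G$ gives $d_a\ge1/2$ for $a=\log_2s$. By Theorem 2, $W_k\to0$ if $n\le k=o(n\log s)$, whereas $\liminf W_k\ge1/4$ if $k/(n\log s)\to\infty$.

### 4.3 ABLATION OF THE HYPOTHESES

**Stability.** Take the graphs of Theorem 4 with $\theta>1/2$ and $b=\lceil\log_2n\rceil$. Then $G^{[b]}=G$ and $H^{[b]}=H$. Their edit distance is bounded below, by the second part of Theorem 4 and Lemma 3(b). Yet $W_{bn}\to0$, so Theorem 1 needs exceptional lengths.

**Expansion.** Join two cliques of size $n/2$ by one edge to form $G$, and by a $\lfloor\sqrt n\rfloor$-regular bipartite graph to form $H$. Then $\operatorname{ed}(G,H)\to0$. At $k=\lfloor n\log n\rfloor$, the walk on $G$ uses at most $n/2$ labels with high probability.

The graph $H$ is regular, with bounded transition density and spectral gap of order $n^{-1/2}$. Its visit counts therefore satisfy $\mathbb E\sum_vN_v^2=(1+o(1))k^2/n$. By Cauchy–Schwarz, its $n/2$ most frequent labels fill at most $(2^{-1/2}+o(1))k$ positions in expectation. Thus $W_k\ge1-2^{-1/2}-o(1)$, and the upper bounds need expansion.

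## 5 CONCLUSION

On dense expanders, walk length sets the resolution at which SEED can robustly compare graphs: $b$ steps per node resolve $\Theta(b)$ bits per node. We have not optimized the exponents, and we do not claim that the encoders $\varphi_B$ are efficiently computable. Node attributes are not treated, and for sparse graphs we prove only the lower bound in Theorem 3.

## REFERENCES

N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.

Anonymous. Inductive and unsupervised representation learning on graph structured objects. Conference submission.

B. Bollobás and O. Riordan. Sparse graphs: metrics and random models. *Random Structures & Algorithms*, 2011.

C. Borgs, J. Chayes, L. Lovász, V. Sós, and K. Vesztergombi. Convergent sequences of dense graphs II. *Annals of Mathematics*, 2012.

D. Chen, T. Schulz, and K. Borgwardt. Learning long range dependencies on graphs via random walks. arXiv:2406.03386, 2024.

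S. Chen, S. Lim, F. Mémoli, Z. Wan, and Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. arXiv:2202.02495, 2022.

K.-M. Chung, H. Lam, Z. Liu, and M. Mitzenmacher. Chernoff-Hoeffding bounds for Markov chains: generalized and simplified. arXiv:1201.0559, 2012.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

C. Gao, Y. Lu, and H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics*, 2015.

S. Ivanov and E. Burnaev. Anonymous walk embeddings. arXiv:1805.11921, 2018.

O. Klopp, A. Tsybakov, and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Annals of Statistics*, 2017.

K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 1996.

S. Micali and Z. A. Zhu. Reconstructing Markov processes from independent and anonymous experiments. *Discrete Applied Mathematics*, 2016.

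E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik. Sharp thresholds in inference of planted subgraphs. *COLT*, 2023.

Y. Wu, J. Xu, and S. Yu. Testing correlation of unlabeled random graphs. *Annals of Applied Probability*, 2023.

B. Yi, K. O'Connor, K. McGoff, and A. Nobel. Alignment and comparison of directed networks via transition couplings of random walks. arXiv:2106.07106, 2021.

## A PROOF FOR LEMMA 1

Write $D=D_G$ and $p=p_G$. For functions on $V$, a subscript $P$ denotes averaging over classes.

(a) Averaging preserves symmetry, the mean and the pointwise bounds. The gap condition says that $|\langle f,Gf\rangle|\le(1-\delta)\langle f^2,D\rangle$ whenever $\langle f,D\rangle=0$. If $\langle f,D_P\rangle=0$, then $\langle f_P,D\rangle=0$, and
$$|\langle f,G_Pf\rangle|=|\langle f_P,Gf_P\rangle|\le(1-\delta)\langle(f_P)^2,D_P\rangle\le(1-\delta)\langle f^2,D_P\rangle.$$

(b) The bound on $p$ is immediate and covers $j=1$. The functions $g_u=p(u,\cdot)/D-1$ are bounded by $C$ and have stationary mean zero. For $j\ge2$, reversibility gives $p^{(j)}(u,v)/D(v)-1=\langle Dg_u,p^{(j-2)}g_v\rangle$. Now apply the spectral gap.

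(c) We use Theorem 3.1 of Chung et al. (2012). Consider an ergodic chain with stationary law $\pi$, initial law $\nu$, and mixing time $\tau$ at total variation $1/8$. Let $S$ be the average, over $k$ consecutive states, of a $[0,1]$-valued function with stationary mean $\mu>0$. For $t>0$ and an absolute constant $C'$,
$$\Pr(|S-\mu|\ge t\mu)\le C'\Big(\sum_i\nu_i^2/\pi_i\Big)^{1/2}\exp\Big(-\frac{\min(t,t^2)\mu k}{72\tau}\Big).\tag{2}$$
Apply this to the chain $(x_j,x_{j+1})$. Its stationary density is $G$, its mixing time is at most $C$ by (b), and $\nu/\pi\le1/\delta$. Thus $\Pr(|B[x]-\langle G,B\rangle|\ge s)\le Ce^{-cs^2k}$. Take a union bound and integrate. ∎

## B PROOF FOR LEMMA 2

Let $I=\{i:T(x)_i=T(y)_i=i\}$. The map $x_i\mapsto y_i$, for $i\in I$, is well defined and injective. Extend it to a permutation $\sigma$. If $T(x)_j=T(y)_j=i$, then $i\in I$ and $\sigma x_j=\sigma x_i=y_i=y_j$. Each of the other $k\rho(x,y)$ positions affects at most two steps. The claim about $\varphi_B$ follows by applying this to every relabelling of $B$. ∎

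## C PROOF FOR LEMMA 3

**The coupling.** Round $i\ge0$ consists of the times $ir+1,\dots,(i+1)r$. In each round, each sequence follows its conditional law given its own past. If $Y_{ir}=Z_{ir}$, couple the two paths maximally. Otherwise couple their endpoints maximally, so that the endpoints agree with probability at least $c_0$.

A round *fails* if the sequences disagree somewhere in it. By the chain inequality for total variation, a round starts in agreement and fails with probability at most $r\varepsilon$. So $a_i=\Pr(Y_{ir}\ne Z_{ir})$ satisfies $a_{i+1}\le(1-c_0)a_i+r\varepsilon$. Round $i$ therefore fails with probability at most $C\varepsilon+(1-c_0)^ia_0$.

Call $v$ *spoiled* if the sequences disagree at the first time either one visits $v$. Let $S$ count the nodes spoiled by time $k$. If $T(Y)_j\ne T(Z)_j$ for $j$ in round $i$, then either that round fails or $Z_j$ was spoiled by time $ir$. Given the joint past at time $ir$, the node $Z_j$ has density at most $\delta^{-2}$. Hence
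$$\mathbb E\rho(Y,Z)\le C(\varepsilon+a_0/k+\mathbb ES/n).\tag{3}$$

**(a)** Each disagreement spoils at most two nodes. A node spoiled after time $J$ was not visited by $Z$ up to time $J$. Thus
$$\mathbb ES\le C(\varepsilon J+1)+n(1-c_0/n)^{\lfloor J/r\rfloor}.$$
Take $J=\lceil Cn\log(2/\varepsilon)\rceil$ and use (3).

**(b)** Relabel $H$ optimally and put $\varepsilon=\operatorname{ed}(G,H)$. Then $\|p_G-p_H\|_1\le4\varepsilon/\delta$. Start both walks at the same uniform node. Their positions have bounded densities, so (3) holds with $a_0=0$. It remains to show $\mathbb ES\le C\varepsilon n$.

The coupled pair is Markov at round boundaries. An *excursion* begins with a failing round that starts in agreement, and lasts until a round ends in agreement. Let $\psi(v)$ be the probability that, from a common uniform start, the first round begins an excursion in which either walk visits $v$. An excursion begins with probability at most $C\varepsilon$ and then lasts at most $1+1/c_0$ rounds in expectation. So $\sum_v\psi(v)\le C\varepsilon$.

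A spoiled node $v$ is visited in an excursion beginning at some round $i$, and is unvisited by $Z$ up to time $ir$. For $i=0$ this has probability at most $\psi(v)$. For $i\ge1$, condition on the past at time $(i-1)r$. Since $Z_{ir}$ then has bounded density, the probability is at most $(1-c_0/n)^{i-1}\delta^{-2}\psi(v)$. Summing over $i$ and $v$ gives $\mathbb ES\le C\varepsilon n$. ∎

## D LEMMA 5

The next lemma drives the proof of Lemma 4. It bounds an exponential moment over relabellings using only $O(\lambda)$ further bits per node.

**Lemma 5.** *Let $|R|,|B|\le1$ and $\lambda\ge1$. Let $\sigma$ be uniform among the permutations preserving each class of $P$. Then*
$$\log\mathbb E\exp(\lambda n\|RB^\sigma\|_\square)\le4n+\lambda+4\lambda n\|R\|_{P,30\lambda}.$$

*Proof.* At the cost of a factor $4^n$, fix the sign vectors $f,g$ in the cut norm. Replace the values $\sigma u$ by independent $z_u$, each uniform in the class of $u$. The map $z$ is a permutation with probability $\prod_in_i!/n_i^{n_i}\ge e^{-n}$, where the $n_i$ are the class sizes. So this costs a factor $e^n$. Dropping the diagonal terms costs $e^\lambda$.

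For a uniformly random set $U\subseteq V$ and $u\ne v$, we have $\Pr(u\in U,v\notin U)=1/4$. By Jensen's inequality, as in standard decoupling, it suffices to bound $\mathbb Ee^{\Phi(z)}$ for each fixed $U$, where
$$\Phi(z)=\frac{4\lambda}n\sum_{u\in U,\ v\notin U}f(u)g(v)R(u,v)B(z_u,z_v).$$

Fix $z$ outside $U$. Then $e^\Phi=\prod_{u\in U}\psi_u(z_u)$, with $e^{-4\lambda}\le\psi_u\le e^{4\lambda}$. Draw a list of $t=\lceil e^{16\lambda}\rceil$ independent uniform nodes from each class. Let $\xi_u$ be the average of $\psi_u$ over the list of $u$'s class, divided by $\mathbb E\psi_u(z_u)$. Then $\mathbb E\xi_u=1$, $\xi_u\ge e^{-8\lambda}$ and $\operatorname{Var}\xi_u\le e^{8\lambda}/t$. Since
$$-\log\xi\le1/\xi-1=(1-\xi)+(1-\xi)^2/\xi,$$
we get $\mathbb E\log\xi_u\ge-1$. Jensen's inequality gives $\mathbb E\prod_{u\in U}\xi_u\ge e^{-|U|}$.

Thus, at the cost of a factor $e^{|U|}$, we may draw each $z_u$ with $u\in U$ from its class's list. This new law does not depend on the values outside $U$. Repeat the argument for $V\setminus U$ with fresh lists, for a combined cost of $e^n$.

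Now the values $(\mathbf 1_U(u),f(u),g(u),z_u)$ split each class into at most $8t\le2^{30\lambda}$ parts. The coefficient of $R(u,v)$ in $\Phi$ is constant on the resulting blocks, so $\Phi\le4\lambda n\|R\|_{P,30\lambda}$. Finally, $4e^2\le e^4$. ∎

## E PROOF FOR LEMMA 4

Since $W_k\le1$, we may assume that $\eta$ is small in terms of $\delta$. Put
$$h=\eta^{-7}b,\quad p=p_G,\quad q_0=p_{G_P},\quad q=(1-\eta)q_0+\eta,\quad R=p-q_0.$$
With $D=D_G$ evaluated at the first argument,
$$R=(G-G_P)/D_P+p\,(D_P-D)/D_P.$$
Splitting classes by the sign of $D-D_P$ shows that $\|D-D_P\|_1\le\|G-G_P\|_{P,1}$. Hence $\|R\|_{P,h}\le2\eta^6/\delta$.

Let $X$ be the stationary walk on $G$. Let $Y=\sigma^{-1}X$, with an independent $\sigma$ as in Lemma 5. Then $Y$ is stationary and spread, and has the same WEAVE as $X$. Let $Z$ start uniformly and have transition density $q$. It is spread because $q\le\delta^{-2}$ and $q\ge q_0/2$.

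**Second moment.** Put $\ell=\lceil k/\eta\rceil$, and let $\Lambda$ be the likelihood ratio of $(Y_0,\dots,Y_\ell)$ to $(Z_0,\dots,Z_\ell)$. Expand $\Lambda^2$ using two independent permutations. As $q^\sigma=q$, one of them can be removed by relabelling. This gives
$$\mathbb E\Lambda(Z)^2\le\delta^{-2}\,\mathbb E_\sigma\langle\mathbf 1,M_\sigma^{(\ell)}\mathbf 1\rangle,\qquad M_\sigma=p\,p^\sigma/q.$$
Let $B=\eta\delta^2p/q$ and $K_\sigma=(\delta^2R)B^\sigma$. Both $B$ and $\delta^2R$ are bounded by 1 in absolute value. Entrywise,
$$0\le M_\sigma\le\frac{p^\sigma}{1-\eta}+\frac{K_\sigma}{\delta^4\eta}.$$
The operator $p^\sigma$ is a contraction for the norm $\sup_{j\ge0}\|(p^\sigma)^{(j)}f\|_2$. This norm lies between $\|f\|_2$ and $\delta^{-2}\|f\|_2$, and equals 1 at $f=\mathbf 1$. Therefore
$$\langle\mathbf 1,M_\sigma^{(\ell)}\mathbf 1\rangle\le\exp\big(C\ell(\eta+\eta^{-1}\|K_\sigma\|_{\rm op})\big).$$

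If $\|f\|_2=1$, the part of $f$ where $|f|>\eta^{-2}$ has $L^1$ norm at most $\eta^2$. Truncating both test vectors gives $\|K_\sigma\|_{\rm op}\le\eta^{-4}\|K_\sigma\|_\square+2\eta^2$. So the exponent above is at most $C\eta\ell+\lambda n\|K_\sigma\|_\square$, where $\lambda=C\eta^{-5}\ell/n$.

For small $\eta$ we have $1\le\lambda\le h/30$. By Jensen's inequality and Lemma 5, the relative entropy over these $\ell$ steps satisfies
$$\mathrm{KL}(Y\|Z)\le\log\mathbb E\Lambda(Z)^2\le C(\eta\ell+n+\lambda+\lambda n\eta^6)\le C\eta\ell.$$
The last step uses $n\le\eta\ell$ and $n\ge\eta^{-6}$.

**From entropy to WEAVEs.** Let
$$\kappa_j=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_{j+1}\mid Y_0,\dots,Y_j)\,\|\,q(Y_j,\cdot)\big).$$
Stationarity and convexity show that $\kappa_j$ is nondecreasing. The chain rule then gives
$$\kappa_j\le\mathrm{KL}(Y\|Z)/(\ell-j)\qquad(j<\ell).\tag{4}$$
Thus $\kappa_j\le C\eta$ for every $j<k+r$, including the early steps that assign the labels. Pinsker's inequality and Lemma 3(a) give $W_k(Y,Z)\le C\sqrt\eta\log(1/\eta)$.

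Lemma 3(a) with $\varepsilon=\eta$ also compares $X$ with the uniformly started walk on $G$, and the walk on $G_P$ with $Z$. The triangle inequality completes the proof. ∎

## F PROOF FOR THEOREM 1

**Upper bound.** Since $b+\eta^{-7}b\le\eta^{-8}b$, stability and (1) verify the hypothesis of Lemma 4 for $G^{[b]}$ and for $H^{[b]}$. Compare these two kernels by Lemmas 1(a) and 3(b), and use the triangle inequality.

**Lower bound.** Put $a=\eta b$. By stability and Pythagoras, $G^{[a]}$ and $G^{[b]}$ are each within $\eta^6$ in $L^2$ of the average of $G$ over their common refinement. The same holds for $H$. It therefore suffices to bound $\operatorname{ed}(G^{[a]},H^{[a]})$.

For each permutation $\sigma$, define $B_\sigma$ and $B'_\sigma$ by
$$B_\sigma=\mathbf 1\{G^{[a]}>(H^{[a]})^\sigma\}=(B'_\sigma)^\sigma.$$
The kernel $B_\sigma$ is constant on the blocks of a partition that splits each class of $G^{[a]}$ into at most $2^a$ parts. The same is true of $B'_\sigma$ and $H^{[a]}$. Both approximations have mean 1, so (1) and stability give
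$$\operatorname{ed}(G^{[a]},H^{[a]})\le\langle B_\sigma,G^{[a]}-(H^{[a]})^\sigma\rangle\le\langle B_\sigma,G\rangle-\langle B'_\sigma,H\rangle+2\eta^6.$$

The kernel $B_\sigma$ is determined by the class of $H^{[a]}$ containing each $\sigma u$. It thus takes at most $2^{an}$ values, and likewise for $B'_\sigma$. Couple the two walks $x,y$ optimally and take $\sigma$ from Lemma 2, so that $B_\sigma[x]-B'_\sigma[y]\le2\rho(x,y)$. Applying Lemma 1(c) to both families gives
$$\operatorname{ed}(G^{[a]},H^{[a]})\le2W_k+C\sqrt{(an+1)/k}+2\eta^6\le2W_k+C\sqrt\eta.$$

**Exceptions.** The intervals $[\eta2^i,\eta^{-8}2^i]$ cover each point $O(\log(1/\eta))$ times. The total increase of $e_G$ is at most $1/\delta$, and the interval of each unstable value carries an increase above $\eta^{12}$. ∎

## G PROOFS FOR THEOREM 2 AND COROLLARY 1

**Lemma 6.** *Let $a,h>0$. After relabelling one of $G,H$, there is a partition $P$ for which each of $\|G-G_P\|_{P,h}^2$, $\|H-H_P\|_{P,h}^2$ and $\|G_P-H_P\|_2^2$ is at most $C(d_a+h/a)$.*

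*Proof.* By pigeonhole, some $s\in\{0,h,\dots,\lfloor a/h\rfloor h\}$ satisfies
$$(e_G+e_H)(s+h)-(e_G+e_H)(s)\le2h/(\delta a).$$
Assume by symmetry that $e_G(s)\ge e_H(s)$, and let $P$ attain $e_G(s)$. The $a$-bit template $\delta G_P$ has value at least $\delta e_G(s)$ on $G$. We can therefore relabel $H$ so that $\langle H_P,G_P\rangle\ge e_G(s)-d_a/\delta$. Equivalently,
$$\|G_P-H_P\|_2^2+\big(e_G(s)-\|H_P\|_2^2\big)\le2d_a/\delta.$$
The second term is at least $e_H(s)-\|H_P\|_2^2\ge0$. All three bounds now follow, using (1). ∎

**Theorem 2.** An $a$-bit template has at most $2^{an}$ relabellings. Lemma 1(c) gives $\mathbb E|\varphi_B(x)-\operatorname{val}_B(G)|\le C\sqrt{a/b}$, and likewise for $H$. Lemma 2 yields the lower bound.

For the upper bound, put $\eta^{20}=d_a+b/a+1/n$. We may assume that $\eta$ is small. With $h=\eta^{-7}b$, the quantities in Lemma 6 are at most $C\eta^{13}\le\eta^{12}$. Lemmas 4 and 3(b) give
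$$W_k(G,H)\le W_k(G,G_P)+W_k(G_P,H_P)+W_k(H_P,H)\le C\eta^{2/5}.\qquad∎$$

**Corollary 1.** Write $d_\square=\min_\sigma\|G-H^\sigma\|_\square$. Summing over blocks gives $d_a\le4^ad_\square$. Since $\|R\|_\square\le\|R\|_{P,2}$, Lemma 6 with $h=2$ gives $d_\square^2\le C(d_a+1/a)$. Thus $d_\square\to0$ exactly when $d_a\to0$ for all fixed $a$. By Theorem 2, this holds exactly when $W_{bn}\to0$ for all fixed $b$. ∎

## H PROOF FOR THEOREM 3

The upper bound is Lemma 3(b). For the lower bound, assume that $G$ has no more edges than $H$. Then $\langle H,(1-A_G)^\sigma\rangle\ge\varepsilon$ for every $\sigma$.

Apply (2) with $t=1/2$ to the steps of the walk $y$ on $H$. This chain has mixing time at most $\tau+1$, and $\sum_i\nu_i^2/\pi_i\le n^2$. A union bound gives
$$\Pr\big(\varphi_{A_G}(y)>1-\varepsilon/2\big)\le C'n\cdot n!\,e^{-\varepsilon k/(288(\tau+1))}\le1/2.$$
Every walk $x$ on $G$ has $\varphi_{A_G}(x)=1$. Lemma 2 gives $2W_k\ge\varepsilon/4$. For $\delta$-expanders, $\tau\le C$ by Lemma 1(b). ∎

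## I PROOF FOR THEOREM 4

Constants now depend on $\theta$ and $\gamma$. Let $\mathcal E$ be the event that all degrees and codegrees of $G$ are within a factor $1\pm n^{-1/3}$ of $n\theta$ and $n\theta^2$. It has probability $1-o(1)$ by Chernoff's bound. On $\mathcal E$ we have $p_G^{(2)}\ge1-o(1)$, so $G$ is a $\delta$-expander for some $\delta=\delta(\theta)$.

**Below the threshold.** Put $\ell=\lfloor k_*\rfloor$. For $z\in V^{\ell+1}$, let $E(z)$ be the set of pairs $\{z_j,z_{j+1}\}$, and let $N_v=\#\{j<\ell:z_j=v\}$. Call $z$ *typical* if consecutive nodes differ and
$$|E(z)|\ge\ell-n,\qquad\max_vN_v\le\log^2n,\qquad\sum_v|N_v-\ell/n|\le\ell(\log n)^{-1/4}.$$

Uniformly on $\mathcal E$, the stationary walk $X$ is typical with probability $1-o(1)$. Indeed, bounded transition densities give $O(\log^2n)$ expected pairs of steps using the same edge. They also dominate $N_v$ by a binomial with mean $O(\log n)$. Finally, $\mathbb EN_v=(1+O(n^{-1/3}))\ell/n$, and Lemma 1(b) gives $\operatorname{Var}N_v=O(\ell/n)$.

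We claim that for typical $z$, with $E=E(z)$ and $\sigma$ a uniform permutation,
$$\mathbb E_\sigma\,\theta^{-|E\cap\sigma E|}\le e^{o(\ell)}.\tag{5}$$
Let $J=\{e\in E:\sigma e\in E\}$, and suppose that $(V,J)$ has $n-s$ components. The graph $E$ has maximum degree $\Delta=O(\log^2n)$. There are at most $(\Delta+1)^n$ choices for a rooted spanning forest of $J$. There are then at most $n^{n-s}\Delta^s$ choices for the images of its roots and other nodes. So this value of $s$ has probability at most $e^{O(n\log\log n)}n^{-s}$.

Components with at most $\sqrt{\log n}$ nodes contain $o(\ell)$ edges in total. The other components contain at most $s+n/\sqrt{\log n}$ nodes, and each of their edges is traversed by a step leaving one of these nodes. Typicality gives $|J|\le s\ell/n+o(\ell)$. Hence $\theta^{-|J|}\le n^se^{o(\ell)}$, and summing over $s$ proves (5).

Let $Y=\sigma^{-1}X$, and let $Z$ be a sequence of independent uniform nodes. On $\mathcal E$, the density $g_G(z)$ of $X$ is at most $e^{o(\ell)}\theta^{-\ell}\mathbf 1\{E(z)\subseteq E(G)\}$. The density of $Y$ is $\Lambda_G(z)=\mathbb E_\sigma g_G(\sigma z)$. Averaging over $G$ and using (5),
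$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1\{X\text{ typical}\}\Lambda_G(X)\big]\le e^{o(\ell)}\max_{z\text{ typical}}\mathbb E_\sigma\,\theta^{|E(z)\cup\sigma E(z)|-2\ell}\le e^{o(\ell)}.$$

By Markov's inequality, $\Pr(\mathcal E\text{ and }\log\Lambda_G(X)>\varepsilon\ell)\to0$ for each $\varepsilon>0$. Also $\log\Lambda_G\le C\ell$ on $\mathcal E$. As $\Lambda_G$ is invariant under relabelling, $\mathrm{KL}(Y\|Z)=\mathbb E[\log\Lambda_G(X)\mid G]$. This nonnegative quantity is therefore $o(\ell)$ in probability.

Since $\gamma<1$, inequality (4), Pinsker's inequality and Lemma 3(a) give $W_k(Y,Z)\to0$ in probability. Lemma 3(a) also removes the stationary start. The same argument applies to $H$, and the triangle inequality finishes this case.

**Above the threshold.** By the same count of repeated edges, the walk $x$ on $G$ uses at least $k-n$ distinct edges with high probability. For such an $x$, independence of $H$ gives
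$$\Pr_H\big(\varphi_{A_H}(x)\ge1-\beta\big)\le n!\binom{k}{\lfloor\beta k\rfloor}\theta^{\,k-n-\beta k}.$$
Since $\gamma>1$, this tends to zero for a sufficiently small constant $\beta>0$. So with high probability over $(G,H)$, we have $\mathbb E_x\varphi_{A_H}(x)\le1-\beta+o(1)$. Every walk $y$ on $H$ has $\varphi_{A_H}(y)=1$. Lemma 2 gives $W_k(G,H)\ge\beta/3$. ∎
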